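# Value and Inequalities of Structural Information in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishikawa measures the information in a subset of Euclidean space by the size of the smallest diagram that represents it. We ask whether this measure obeys the inequalities of Shannon entropy and Kolmogorov complexity. We work with diagrams without complement, in which the prescribed one-point set receives no arrows.

We first determine the measure. In dimension $m$ it equals, up to an additive constant, $1/m$ times the least transcendence degree of a field over which the set is a countable union of semialgebraic sets. We then prove that the joint information of several sets satisfies Shearer's inequality with a factor $m$, and that this factor is optimal. For three sets in the plane, every valid linear inequality follows from monotonicity and subadditivity. For closed semialgebraic sets, and on the line, the valid inequalities are exactly those for ranks of real subspaces. In dimension two or more, a monotone submodular function that is bounded on families of small joint information stays bounded on some families of compact sets with arbitrarily large joint information. Hence no encoding of the individual sets by strings gives limiting Kolmogorov complexities comparable to the joint information.

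## 1 Introduction

When does a quantity deserve to be called information? One test is its behavior on several objects at once. A pair should contain at least as much as either member, and no more than the two taken separately. Also, the more we have already described, the less a new object should add. These properties are monotonicity, subadditivity, and submodularity. Entropy has all three, and so does Kolmogorov complexity, up to logarithmic terms.

Ishikawa [11] proposed a measure that applies directly to geometric objects. A subset of Euclidean space is described by a *diagram*, a system of set equations built from subtraction of points, scalar multiplication, length, and constants. Its *structural information* is the size of the smallest such diagram. A point has information 1 however complicated its coordinates are, and a circle has information at most 6. In this paper we put that measure to the test above.

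### 1.1 Kolmogorov Complexity in Disguise?

The last section of [11] asks whether the measure in the plane is the Kolmogorov complexity of some encoding of sets by strings. It observes that an artificial encoding can reproduce any prescribed values, and reports that no reasonable encoding seems to work.

Taking several sets together makes the question precise. We may encode each set however we like, at any precision, provided that a family of sets is encoded by the tuple of the codes of its members. The resulting complexities must then satisfy the information inequalities. So we ask: *which information inequalities does structural information satisfy?*

### 1.2 Related Work

Countable unions of semialgebraic sets over finitely generated fields are the semidecidable sets of the Blum–Shub–Smale model [2], by a theorem of Michaux (see [6]). Montaña and Pardo [14] showed that the real Kolmogorov complexity of a finite tuple is its transcendence degree up to a constant, and Ziegler and Koolen [17] sharpened the constant. Our Theorem 1 is the counterpart of these results for diagrams, and it borrows their device of storing discrete data in one real number.

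The results of [14, 17] concern tuples. A tuple has a least field of definition, and its transcendence degree is then a linear rank, as Ingleton observed [10]. An infinite set need not have a least field of definition. Our main results describe the consequences, which depend on the dimension of the space. We have not found them in the literature, either for diagrams or for real machines.

Minimizing transcendence degree over fields of definition is the idea behind essential dimension [4]. Our examples play the roles of the disjunctions and implications that Shen and Vereshchagin [15] studied for strings. The inequalities we examine are Shearer's [5] and its extension to chains by Balister and Bollobás [1]. Our proof of their approximate form is modeled on Edmonds' greedy construction [8] and on the classical bound for a hypergraph cover by a maximal matching.

### 1.3 Overview of the Results

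We use diagrams without complement, and the prescribed one-point set receives no arrows. Section 7 shows that dropping either condition makes the measure bounded on all the sets considered here. We call a set of finite information a *pattern*. In dimension $m$ we prove the following.

1. The information in a set $A$ is $d(A)/m+O(1)$, where $d(A)$ is the least transcendence degree of a field defining it (Theorem 1).
2. Shearer's inequality and its extension to chains hold with the factor $m$, and with no smaller factor (Theorems 2 and 3, Corollary 2).
3. Every monotone subadditive function with values in $[0,1]$ is within $1/(m+1)$ of a multiple of the joint $d$ of some patterns, and $1/(m+1)$ is optimal. For three patterns and $m\ge2$, all valid linear inequalities follow from monotonicity and subadditivity (Corollaries 3 and 4).
4. For closed semialgebraic sets, and for all patterns when $m=1$, the valid linear inequalities are the rank inequalities (Theorem 4).
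5. For $m\ge2$, no monotone submodular function is comparable to joint information, even under nonlinear rescaling (Theorem 5). This answers the question of Section 1.1 about encodings negatively (Corollary 5).

Section 2 gives the definitions, and Section 3 gives geometric examples and two local lemmas. Section 4 determines the measure, and Section 5 treats its inequalities. Section 6 compares it with Kolmogorov complexity. Section 7 discusses the conventions and concludes.

## 2 Representation by Diagrams and by Fields

### 2.1 Definitions

Fix $m\ge1$. Let $X=\mathbb R^m$ be the space of points, $V=\mathbb R^m$ the space of translations, and $\mathbf 1$ a one-point set. The Euclidean structure maps of [11] are
$$\mathscr M_{\rm E}=\{\mathrm{len},\mathrm{sub},\mathrm{mult}\}\cup X\cup V\cup\mathbb R .$$
Here $\mathrm{len}:V\to\mathbb R$ is length, $\mathrm{sub}:X\times X\to V$ is subtraction, and $\mathrm{mult}:V\times\mathbb R\to V$ is scalar multiplication. An element of $X$, $V$, or $\mathbb R$ is regarded as a constant map on $\mathbf 1$.

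These maps have size 1. So do identities, projections of Cartesian products, and the maps $\omega$ to $\mathbf 1$. A *generated map* is obtained from them by compositions and by products $(f_1\times\dots\times f_k)(z)=(f_1(z),\dots,f_k(z))$. Each such operation adds 1 to the sum of the sizes of its arguments, and the size of a map is that of its smallest expression.

**Definition 1.** A *diagram* consists of finitely many sets and arrows. Each set is a finite product of copies of $\mathbf 1,X,V,\mathbb R$, and is marked as a union or an intersection. Each arrow is the image or inverse image operation of a generated map. One copy of $\mathbf 1$, the *source*, receives no arrows.

A *cross section* $s$ assigns a subset to each set. It assigns $\mathbf 1$ to the source. To each set with incoming arrows it assigns the union or the intersection, as marked, of the values of those arrows.

The diagram *represents* $A\subset Z$ if $s(Z)=A$ for every cross section $s$. The *structural information* $I(A)$, written $I(A\,|\,\mathscr M_{\rm E})$ in [11], is the least total size of the arrows in a diagram representing $A$. If there is no such diagram, $I(A)=\infty$.

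As in [11], a colored image is a subset of the product of $X$ and a color space. We describe several patterns jointly by giving each its own color.

**Definition 2.** For patterns $A_1,\dots,A_n\subset X$ and $S\subset[n]=\{1,\dots,n\}$, put
$$A_S=\bigcup_{i\in S}A_i\times\{i\}\subset X\times\mathbb R,\qquad I(S)=I(A_S).$$
A linear inequality $\sum_{S\ne\emptyset}a_Sf(S)\ge0$ is *valid* for a class of patterns if $\sum_{S\neq\emptyset} a_SI(S)$ is bounded below over all $n$-tuples from the class.

### 2.2 Notations

i) A *field* always means a real closed subfield of $\mathbb R$ of finite transcendence degree over $\mathbb Q$. It is countable and contains every real number algebraic over it.

ii) We write $\langle\cdots\rangle$ for the least field containing the listed numbers, fields, and coordinates of points. We write $\operatorname{td}(\,\cdot\,/L)$ for transcendence degree over $L$, and omit $L$ when it is $\mathbb Q$.

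iii) An *$F$-set* is a semialgebraic set with coefficients in the field $F$. By the Tarski–Seidenberg theorem [3], first-order operations preserve $F$-sets. The points of a finite $F$-set have coordinates in $F$.

iv) Set functions on $[n]$ vanish at $\emptyset$, with the exception of $I$. Such a function $f$ is *subadditive* if $f(S\cup T)\le f(S)+f(T)$. It is a *polymatroid* if it is monotone and $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$.

**Definition 3.** A field $F$ *defines $A$ at* $p\in A$ if $p\in B\subset A$ for some $F$-set $B$. It *defines* $A$ if it does so at every point of $A$, that is, if $A$ is a countable union of $F$-sets. Let $d(A)$ be the least transcendence degree of a field defining $A$, or $\infty$ if there is none.

A field defines $A_S$ exactly when it defines each $A_i$ with $i\in S$. We write $d(S)=d(A_S)$ and call this function the *profile* of $A_1,\dots,A_n$. Profiles are monotone and subadditive.

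We often use the following fact.

$(\ast)$ If the coordinates of $u$ are algebraically independent over $F$, then every $F$-set containing $u$ contains a neighborhood of $u$.

Indeed, no nonzero polynomial over $F$ vanishes at $u$, so each has constant sign near $u$.

## 3 Geometric Patterns

### 3.1 Examples

An open set is a union of rational boxes, so it has $d=0$. For a finite set, $d$ is the transcendence degree of the coordinates. The Sierpinski triangle has $d=\infty$, because a nonempty countable union of semialgebraic sets has integer Hausdorff dimension. By Theorem 1 below it has $I=\infty$, so the complements used to construct it in [11] cannot be avoided.

Now remove a line from the plane and put one of its points back:
$$D(a,b)=\{(x,y)\mid x\ne a\}\cup\{(a,b)\}.$$
Every field defines this set at all points other than $(a,b)$. For a rational $q\ne0$, the line $x+qy=a+qb$ passes through $(a,b)$ and lies in $D(a,b)$. In the other direction, intersecting $D(a,b)$ with the line $x=a$ isolates the point. Thus
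$$a+qb\in F\ \text{ for some }q\in\mathbb Q\setminus\{0\}\ \Longrightarrow\ F\text{ defines }D(a,b)\ \Longrightarrow\ b\in\langle F,a\rangle. \tag{1}$$
If $a,b$ are algebraically independent, both $\langle a+b\rangle$ and $\langle a-b\rangle$ define $D(a,b)$, but their intersection does not. The set needs one parameter, and there is a choice of which one.

### 3.2 Definition at a Point

The first lemma says that enlarging a field helps at a point only if it lowers the transcendence degree of that point.

**Lemma 1.** *Let $L$ be a field, $p\in X$, and $r=\operatorname{td}(p/L)$. There are a point $u$ in a rational open box $U\subset\mathbb R^r$ and an analytic map $\gamma:U\to X$, whose graph is an $L$-set, such that $\gamma(u)=p$ and the following holds.*

*If a field $F\supset L$ with $\operatorname{td}(p/F)=r$ defines $A$ at $p$, then $\gamma(U')\subset A$ for some rational open box $U'$ with $u\in U'\subset U$. In particular, $L$ defines $A$ at $p$.*

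*Proof.* Let $u$ consist of $r$ coordinates of $p$ that form a transcendence basis over $L$. Each remaining coordinate is a simple root of $Q(u,\cdot)$ for some polynomial $Q$ over $L$. By the implicit function theorem, for $v$ in a small rational box $U$ around $u$, the polynomial $Q(v,\cdot)$ has exactly one root in a fixed rational interval around that coordinate. This root depends analytically on $v$. These roots and the coordinates of $v$ make up $\gamma(v)$. When $r=0$, the box is a single point.

Let $B$ be an $F$-set with $p\in B\subset A$. Since $\operatorname{td}(p/F)=r$, the coordinates of $u$ are independent over $F$. By $(\ast)$, the $F$-set $\gamma^{-1}(B)$ contains a rational open box $U'$ around $u$. Then $\gamma(U')$ is an $L$-set with $p\in\gamma(U')\subset A$. ∎

### 3.3 Prescribing the Alternatives

A compact set can offer exactly a given list of choices.

**Lemma 2.** *Let $p\in X$, and let $\lambda_j:X\to\mathbb R^{r_j}$ $(j=1,\dots,k)$ be linear maps with rational coefficients, where $k\ge1$ and $r_j\ge0$. Every neighborhood of $p$ contains a compact set $A$ such that a field defines $A$ if and only if, for some $j$, it contains the coordinates of $\lambda_j(p)$.*

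*Proof.* Put $H_j=\{x\mid\lambda_j(x)=\lambda_j(p)\}$ and fix $n_0\ge2$. For each $n\ge n_0$, cover the compact set
$$\Big\{x\in\bigcup_jH_j\ \Big|\ 2^{-n-1}\le|x-p|\le2^{-n}\Big\}$$
by finitely many closed rational cubes that meet it and have diameter at most $2^{-n^2}$. Let $A$ consist of $p$ and all these cubes.

A point $x$ of a cube of stage $n$ satisfies $2^{-n-2}\le|x-p|\le2^{-n+1}$ and lies within $2^{-n^2}$ of some $H_j$. Hence $A$ is compact, and it lies in the given neighborhood if $n_0$ is large. Moreover, for every $N$,
$$Q(x):=\prod_j|\lambda_j(x-p)|^2=O(|x-p|^N)\qquad(x\in A). \tag{2}$$

Every field defines $A$ at the points other than $p$. If $F$ contains the coordinates of $\lambda_j(p)$, then the intersection of $H_j$ with a small rational box around $p$ is an $F$-set inside $A$. So $F$ defines $A$.

Conversely, suppose that $F$ defines $A$. Apply Lemma 1 with $L=F$. By (2), the analytic function $Q\circ\gamma$ vanishes to infinite order at $u$, so it vanishes on $U'$. Analytic functions on a box form an integral domain, so $\lambda_j\circ\gamma$ is constantly $\lambda_j(p)$ on $U'$ for some $j$. For rational $v\in U'$ we have $\gamma(v)\in F^m$. Therefore $\lambda_j(p)=\lambda_j(\gamma(v))$ has coordinates in $F$. ∎

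## 4 Value of the Measure

**Theorem 1.** *There is a constant $c$, depending only on $m$, such that every subset $A$ of $X$ or of $X\times\mathbb R$ satisfies*
$$\frac{d(A)}m\le I(A)\le\frac{d(A)}m+c .$$

*Proof.* Write $Z$ for the space containing $A$.

Suppose a diagram of size $N$ represents $A$. Its maps can be written with at most $N$ constants, each with at most $m$ coordinates. These coordinates generate a field $F$ with $\operatorname{td}F\le mN$, and the graphs of all the maps are $F$-sets.

Let $s_0$ assign $\mathbf 1$ to the source and $\emptyset$ to every other set. Obtain $s_{n+1}$ by evaluating the arrows on $s_n$, leaving unchanged the sets without incoming arrows. The sequence increases, and all its values are $F$-sets. Images, inverse images, and finite unions and intersections commute with increasing unions, so $\bigcup_ns_n$ is a cross section. Hence $A=\bigcup_ns_n(Z)$, and $d(A)\le mN$.

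For the upper bound, let $F$ define $A$ with $\operatorname{td}F=d(A)<\infty$, and put $k=\lfloor d(A)/m\rfloor+1$. Pad a transcendence basis of $F$ with zeros, and arrange it as the coordinates of points $p_0,\dots,p_{k-1}\in X$. After adding integers, we may assume that the first coordinate of $p_j$ lies in $[j,j+1)$. The index of each point can then be read from the unordered set
$$P=\{p_0,\dots,p_{k-1}\}.$$

Consider *terms* built from $-1$, the coordinates of $z\in Z$, and symbols $t_{j,i}$ $(j\in\mathbb N,\ 1\le i\le m)$, using addition, multiplication, and $v^+=\max(v,0)$. Enumerate them computably as $\tau_0,\tau_1,\dots$, so that each term comes after its proper subterms. For $j<k$, interpret $t_{j,i}$ as the $i$th coordinate of $p_j$.

Let $R$ be the ring generated by these coordinates. Each element of $F$ is the only root, in some rational interval, of a polynomial over $R$. By quantifier elimination, each $F$-set is therefore a finite union of sets
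$$\{Q_0=0,\ Q_1>0,\dots,Q_r>0\}=\{Q_0=0,\ Q_1^+\cdots Q_r^+>0\}$$
with polynomials $Q_i$ over $R$. Thus, for some $J\subset\mathbb N^2$,
$$A=\bigcup_{(a,b)\in J}\{z\mid\tau_a(z)=0,\ \tau_b(z)>0\}.$$
Fix a computable injection $\beta:\mathbb N^2\to\mathbb N$ and put $h=\sum_{(a,b)\in J}3^{-\beta(a,b)}$. Then
$$(a,b)\in J\iff\exists q\in\mathbb N:\ 3q+1\le3^{\beta(a,b)}h<3q+2. \tag{3}$$

The diagram has one arrow for the constant $h$, and $k$ constant arrows entering a union set, which receives $P$. Each of these arrows has size 1. Lemma 4 below gives a fixed diagram that computes from $P$ the relation $E$ consisting of the triples $(n,z,\tau_n(z))$. By (3) and Lemma 3 below, another fixed diagram computes from $E$ and $\{h\}$ the set
$$\{z\mid\exists a,b,v:\ (a,b)\in J,\ (a,z,0)\in E,\ (b,z,v)\in E,\ v>0\}=A.$$
The total size is $k$ plus a constant. ∎

**Lemma 3.** *Consider a formula built with $\wedge$, $\vee$, and $\exists$ from the following:*

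- *membership in given sets of a diagram;*
- *polynomial equations and inequalities with integer coefficients in the coordinates;*
- *recursively enumerable relations on $\mathbb N\subset\mathbb R$.*

*We can add finitely many sets and arrows, depending only on the formula, so that every assignment to the given sets extends uniquely to the new ones, and one new set receives the relation that the formula defines.*

*Proof.* Conjunction and disjunction are identity arrows into an intersection or a union. Existential quantification is the image under a product of projections. Adding or rearranging variables is the inverse image under such a map.

A whole space $Y$ is $\omega^{-1}(\mathbf 1)$, and its diagonal $\Delta$ is the image of $Y$ under $\mathrm{id}\times\mathrm{id}$. So an equation $f=g$ between generated maps is computed as $(f\times g)^{-1}(\Delta)$.

Vector addition is expressed by
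$$u+v=w\iff\exists x,y,z:\ \mathrm{sub}(x,y)=u,\ \mathrm{sub}(y,z)=v,\ \mathrm{sub}(x,z)=w.$$
Take as constants $0,1\in\mathbb R$, the origin $o\in X$, and the standard basis $e_1,\dots,e_m$ of $V$. For real numbers, $a+b=r$ means $ae_1+be_1=re_1$, and $ab=r$ means $a(be_1)=re_1$. Also, $a>0$ means $\exists b:\ ab^2=1$. The coordinates of $x\in X$ are given by $\mathrm{sub}(x,o)=\sum_ia_ie_i$. This handles all polynomial conditions, and no cycle of arrows has been used.

By feeding the output of a formula back to its input through an identity arrow, we can impose the equation
$$N=\{a\in\mathbb R\mid a=0\ \vee\ (a\ge1\wedge a-1\in N)\}.$$
A solution contains no negative number, and induction on $\lfloor a\rfloor$ shows that the only solution is $\mathbb N$. Finally, by the Davis–Putnam–Robinson–Matiyasevich theorem [13], each recursively enumerable relation is a projection of the set of solutions in $\mathbb N$ of a polynomial equation with integer coefficients. ∎

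**Lemma 4.** *There is a fixed diagram with the following property. When its input is a set $P$ as in the proof of Theorem 1, it has a unique cross section, and its output is*
$$E=\{(n,z,\tau_n(z))\mid z\in Z,\ \text{all symbols }t_{j,i}\text{ in }\tau_n\text{ have }j<k\}.$$

*Proof.* Using Lemma 3 and a feedback arrow, require that $(n,z,v)\in E$ if and only if $n\in\mathbb N$ and one of the following holds.

- The term $\tau_n$ is $-1$ or a coordinate of $z$, and $v$ is that number.
- The term $\tau_n$ is $t_{j,i}$, and some point of $P$ has first coordinate in $[j,j+1)$ and $i$th coordinate $v$.
- The term $\tau_n$ is $\tau_a+\tau_b$ or $\tau_a\tau_b$, and there are $(a,z,v'),(b,z,v'')\in E$ with $v=v'+v''$ or $v=v'v''$, respectively.
- The term $\tau_n$ is $\tau_a^+$, and there is $(a,z,v')\in E$ with $v=\max(v',0)$.

The condition for $n$ refers only to smaller indices. By induction on $n$, the stated $E$ is the only solution. ∎

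## 5 Information Inequalities

### 5.1 Shearer's Inequality

Suppose that each index lies in at least $k$ of the sets $T_1,\dots,T_l\subset[n]$. Shearer's inequality says that entropy satisfies $kH([n])\le\sum_bH(T_b)$. More generally, the $k$ copies of $[n]$ can be replaced by a chain [1, Theorem 6]. Submodularity is the case of the chain $T_1\cap T_2\subset T_1\cup T_2$.

**Theorem 2.** *Let $A_1,\dots,A_n\subset X$ be patterns. Let $S_1\subset\dots\subset S_k$ and $T_1,\dots,T_l$ be subsets of $[n]$ such that each index lies in at least as many of the $T_b$ as of the $S_a$. Then*
$$\sum_ad(S_a)\le m\sum_bd(T_b),\qquad\sum_aI(S_a)\le m\sum_bI(T_b)+kc .$$

*Proof.* Renumber the patterns so that each $S_a$ is an initial segment of $[n]$. Let $L_0$ be the field of real algebraic numbers. If $L_{j-1}$ does not define all the patterns, let $i_j$ be the least index of one that it does not define. Choose $p_j\in A_{i_j}$ at which it fails, and put $L_j=\langle L_{j-1},p_j\rangle$.

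Let $F$ be any field defining $A_{i_j}$. Then $\langle F,L_{j-1}\rangle$ defines $A_{i_j}$ at $p_j$, while $L_{j-1}$ does not. By Lemma 1,
$$\operatorname{td}(p_j/\langle F,L_{j-1}\rangle)<\operatorname{td}(p_j/L_{j-1}).$$
Computing the degree of $\langle F,L_j\rangle$ over $L_{j-1}$ in two ways gives
$$\operatorname{td}(F/L_{j-1})+\operatorname{td}(p_j/\langle F,L_{j-1}\rangle)=\operatorname{td}(p_j/L_{j-1})+\operatorname{td}(F/L_j).$$
Therefore
$$\operatorname{td}(F/L_j)<\operatorname{td}(F/L_{j-1}). \tag{4}$$

Let $w(T)$ be the number of steps $j$ with $i_j\in T$. Take a field $F$ of degree $d(T)$ defining $A_T$. The number $\operatorname{td}(F/L_j)$ starts at $d(T)$ and never increases. By (4), it drops at each step counted by $w(T)$. Hence
$$w(T)\le d(T)\qquad\text{for every }T\subset[n]. \tag{5}$$
In particular, the construction stops.

The indices $i_j$ are nondecreasing. So if $S$ is an initial segment, the field $L_{w(S)}$ defines $A_S$. Each step adjoins $m$ coordinates, and thus $d(S)\le m\,w(S)$. Since $w$ is additive and nonnegative,
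$$\sum_ad(S_a)\le m\sum_aw(S_a)\le m\sum_bw(T_b)\le m\sum_bd(T_b).$$
Theorem 1 gives the inequality for $I$. ∎

The case $n=1$ of the construction shows that parameters for a pattern can be found in the pattern itself.

**Corollary 1.** *Every pattern $A\subset X$ is defined by the field generated by at most $d(A)$ of its points.*

### 5.2 Realizing Profiles

**Theorem 3.** *Let $f_1,\dots,f_N$ be monotone subadditive functions on the subsets of $[n]$, with values in $\{0,1,\dots,m\}$. Then $f_1+\dots+f_N$ is the profile of some compact patterns $A_1,\dots,A_n\subset X$.*

*Proof.* First let $N=1$ and $f=f_1$. Any $m$ of the linear forms $x\mapsto\sum_ia^{i-1}x_i$ $(a=1,2,\dots)$ are linearly independent. Give each nonempty $T\subset[n]$ its own $f(T)$ of these forms, using no form twice, and let $\lambda_T$ be the linear map that they make up. Choose $p$ with algebraically independent coordinates. Let $A_i$ be given by Lemma 2 for the maps $\lambda_T$ with $i\in T$.

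For nonempty $S$, the field $\langle\lambda_S(p)\rangle$ defines $A_S$, so $d(S)\le f(S)$. Conversely, let $F$ define $A_S$. The sets $T$ for which $\lambda_T(p)$ has coordinates in $F$ cover $S$. By monotonicity and subadditivity, they have at least $f(S)$ forms in all. Since $f(S)\le m$, the field $F$ contains the values at $p$ of $f(S)$ linearly independent rational forms. These values are algebraically independent, so $\operatorname{td}F\ge f(S)$.

For general $N$, choose $N$ points whose $mN$ coordinates are algebraically independent. Carry out the construction for $f_1,\dots,f_N$ inside disjoint rational boxes around these points, and let $A_i$ be the union of the $N$ resulting sets. A field defines this union exactly when it defines each piece. The upper bounds add. So do the lower bounds, because the forms at different points use disjoint sets of independent coordinates. ∎

For example, let $m=2$ and $n=3$. Let $f$ be 2 on $\{1,2,3\}$ and 1 on the other nonempty sets. Realizing $Nf$ gives compact planar patterns with
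$$I(\{1,2\})+I(\{1,3\})-I(\{1\})-I(\{1,2,3\})=-N/2+O(1).$$
Thus conditional mutual information can be arbitrarily negative.

**Corollary 2.** *The factor $m$ in Theorem 2 cannot be lowered. This holds even for compact patterns, for $S_1=\dots=S_k=[n]$, and with an additive constant that depends on the sets $T_b$.*

*Proof.* For integers $l>M\ge1$, take as indices the $(M-1)$-element subsets of $[l]$. For $b\in[l]$, let $T_b$ consist of those that omit $b$. Each index lies in $k=l-M+1$ of the sets $T_b$. Let $f_{M,l}(S)$ be the least number of these sets needed to cover $S$. This function is monotone and subadditive. Any $M$ of the sets cover all the indices, and no $M-1$ of them do, so
$$f_{M,l}([n])=M,\qquad f_{M,l}(T_b)=1 .$$
Take $M=m$ and realize $Nf_{m,l}$ by Theorem 3. As $N\to\infty$, the ratio of $kI([n])$ to $\sum_bI(T_b)$ tends to $m(l-m+1)/l$, and both quantities tend to infinity. For large $l$ this limit is arbitrarily close to $m$. ∎

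The two theorems together determine how closely profiles approximate arbitrary monotone subadditive functions.

**Corollary 3.** *For every monotone subadditive $f$ with values in $[0,1]$, there are a profile $d$ in dimension $m$ and a number $\alpha>0$ with*
$$\max_S|f(S)-\alpha d(S)|\le\frac1{m+1}.$$
*No smaller bound holds for all $n$ and $f$.*

*Proof.* The function $\min(m,\lceil(m+1)f\rceil)$ is monotone and subadditive, so it is a profile by Theorem 3. It satisfies the bound with $\alpha=1/(m+1)$.

Suppose a bound $\delta$ always holds, and apply it to $f_{M,l}/M$. Theorem 2 gives
$$(l-M+1)(1-\delta)\le ml\,(1/M+\delta).$$
Letting $l\to\infty$ and then $M\to\infty$ yields $1-\delta\le m\delta$. ∎

**Corollary 4.** *For each $n$ there is $m_0$ such that, in every dimension $m\ge m_0$, the linear inequalities valid for $n$ patterns are exactly those that hold for all monotone subadditive functions. For $n=3$ we can take $m_0=2$.*

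*Proof.* Those inequalities are valid by Theorem 1. For the converse, note that the monotone subadditive functions form a pointed rational polyhedral cone. Choose an integer generator of each extreme ray, and let $m_0$ bound their values. An inequality that fails on the cone fails at one of these generators. By Theorem 3 all positive integer multiples of that generator are profiles, so the inequality is not valid.

Now let $n\le3$, and let $f$ generate an extreme ray. We show that $f$ is proportional to a function with values in $\{0,1,2\}$. An index $i$ with $f(\{i\})=0$ does not affect $f$, so we may discard it. If $f$ is additive, extremality leaves a single index and we are done.

Otherwise, call a pair $\{i,j\}$ *tight* if $f(\{i,j\})=f(\{i\})+f(\{j\})$. For nonempty $S$, put $g(S)=2$ if $f(S)=\max f$ or $S$ is a tight pair, and put $g(S)=1$ otherwise. Then $g$ is monotone and subadditive. It also has equality in every defining inequality of the cone in which $f$ does:

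- Suppose $\emptyset\ne S\subsetneq T$ and $f(S)=f(T)$. Then $T$ is not a tight pair, and so $g(S)=g(T)$.
- Suppose $S,T$ are disjoint and nonempty, and $f(S\cup T)=f(S)+f(T)$. Then $g(S\cup T)=2$. Neither $S$ nor $T$ attains $\max f$. Neither is a tight pair, since otherwise $f$ would be additive. Hence $g(S)=g(T)=1$.

Therefore $f-\varepsilon g$ lies in the cone for small $\varepsilon>0$, and $f$ is proportional to $g$. ∎

## 6 Relation to Kolmogorov Complexity

A *rank inequality* is a linear inequality satisfied by $S\mapsto\dim\sum_{i\in S}W_i$ for all finite-dimensional subspaces $W_1,\dots,W_n$ of a real vector space. Hammer, Romashchenko, Shen, and Vereshchagin [9] proved that entropy and Kolmogorov complexity satisfy the same linear inequalities, the latter up to logarithmic terms. They also proved that all of these are rank inequalities.

### 6.1 Closed Semialgebraic Patterns

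Finite drawings made of points, segments, circles, and closed discs satisfy all these inequalities.

**Theorem 4.** *In every dimension, the linear inequalities valid for closed semialgebraic sets are exactly the rank inequalities. When $m=1$, the same is true for the class of all patterns.*

*Proof.* Each set $A_i$ in either class has a least defining field $F_i$. For closed semialgebraic sets this is Lemma 5 below. For $m=1$, it follows from $(\ast)$ that a field defines $A_i$ exactly when it contains all points of $A_i$ that are not interior.

Thus $d(S)=\operatorname{td}\langle F_i:i\in S\rangle$. Real numbers are algebraically independent exactly when their differentials in $\Omega_{\mathbb R/\mathbb Q}$ are linearly independent [7, Theorem 16.14]. If $W_i$ is the real span of the differentials of $F_i$, then $d(S)=\dim\sum_{i\in S}W_i$. By Theorem 1, every rank inequality is valid.

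Conversely, suppose subspaces $W_i\subset\mathbb R^r$ violate an inequality. By taking direct sums we can make the violation as large as we wish. The ranks impose first-order conditions on spanning vectors, so by Tarski's transfer principle we may assume that these vectors have real algebraic entries. Choose $t\in\mathbb R^r$ with algebraically independent coordinates. Let $A_i$ be the finite set of points $(v\cdot t,0,\dots,0)$, where $v$ runs over the spanning vectors of $W_i$. Then $d(S)=\dim\sum_{i\in S}W_i$, so the inequality is not valid. ∎

**Lemma 5.** *A closed semialgebraic set $A\subset\mathbb R^r$ has a least defining field.*

*Proof.* We first show, by induction on $r$, that if $F$ defines $A$ then $A$ is an $F$-set. The case $r=0$ is trivial.

The boundary $\partial A$ lies in $A$. By $(\ast)$, each of its points is a zero of one of the countably many nonzero polynomials over $F$. Being semialgebraic, $\partial A$ is a finite union of connected analytic submanifolds [3]. On each of them, by Baire's theorem, one such polynomial vanishes on a nonempty open subset, and hence everywhere. So a single nonzero polynomial $Q$ over $F$ vanishes on $\partial A$.

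Take a cylindrical decomposition of $\mathbb R^r$ over $F$ on whose cells $Q$ has constant sign [3]. Each cell $C$ is homeomorphic to some $\mathbb R^{r'}$ by a map whose graph is an $F$-set. If $r'=r$, then $C$ is open and connected and misses $\partial A$, so $A\cap C$ is $C$ or empty. If $r'<r$, the image of $A\cap C$ in $\mathbb R^{r'}$ is closed, semialgebraic, and defined by $F$. By induction $A\cap C$ is an $F$-set. Thus $A$ is an $F$-set.

Now write $A$ as a member $B_t$ of a semialgebraic family with rational coefficients. Definable choice [16, Chapter 6] gives a semialgebraic map $\sigma$ over $\mathbb Q$ that picks one representative from each class of parameters giving the same set. The field $\langle\sigma(t)\rangle$ defines $A$. If $F$ also defines $A$, then $\{t'\mid B_{t'}=A\}$ is an $F$-set, and so is its image $\{\sigma(t)\}$. Hence $F\supset\langle\sigma(t)\rangle$. ∎

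### 6.2 General Patterns in the Plane

In the plane, Theorem 2 loses only a factor 2. One might therefore expect each planar profile to be within a constant factor of a polymatroid. In fact, a polymatroid lying below a profile can be forced to take a value close to 1 where the profile is arbitrarily large.

**Theorem 5.** *Let $m\ge2$, $r\ge1$, and $k\ge2$. There is a finite family of patterns in $X$ such that, for every polymatroid $g$ on its index set, some $S$ satisfies*
$$d(S)=r,\qquad g(S)\le g_1+\frac rk\,g_2,\qquad\text{where }g_i=\max\{g(T)\mid d(T)\le i\}.$$
*The patterns can be taken to be all compact, or all semialgebraic.*

*Proof.* Placing a planar set in $\mathbb R^2\times\{0\}$ does not change its defining fields, so assume $m=2$. Choose algebraically independent numbers $t_0,\dots,t_r$. For $x$ in the grid $[k]^r$, put
$$\xi(x)=t_0+x_1t_1+\dots+x_rt_r .$$
Let $\ell(x,j)$ be the set of $k$ grid points that agree with $x$ outside the $j$th coordinate.

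The indices are the pairs $(x,j)\in[k]^r\times[r]$. We choose $A_{x,j}$ with two properties.

(a) A field defines $A_{x,j}$ if it contains $\xi(y)$ for some $y\in\ell(x,j)\setminus\{x\}$.

(b) If $F$ defines $A_{x,j}$, then $t_j\in\langle F,\xi(x)\rangle$.

For such $y$ we have $\xi(y)=\xi(x)+(y_j-x_j)t_j$. So by (1), the semialgebraic set $D(\xi(x),t_j)$ has both properties. So does the compact set given by Lemma 2 for $p=(\xi(x),t_j)$ and the forms $(a,b)\mapsto a+(y_j-x_j)b$, where $y\in\ell(x,j)\setminus\{x\}$.

Consider the index sets
$$\begin{aligned}
S_x&=\{(x,j)\mid j\in[r]\},\\
T_x&=\{(y,j)\mid j\in[r],\ y\in\ell(x,j),\ y\ne x\},\\
R_{x,j}&=\{(y,j)\mid y\in\ell(x,j)\}.
\end{aligned}$$
By (a), the fields $\langle\xi(x)\rangle$ and $\langle\xi(x),t_j\rangle$ show that $d(T_x)\le1$ and $d(R_{x,j})\le2$. Also by (a), $d(S_x)\le r$. If $F$ defines the patterns indexed by $S_x$, then (b) shows that $\langle F,\xi(x)\rangle$ contains $t_1,\dots,t_r$, and hence $t_0$. Therefore $d(S_x)=r$.

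Put
$$\delta_{x,j}=g(R_{x,j})-g(R_{x,j}\setminus\{(x,j)\}).$$
Add the elements of $S_x$ to $T_x$ one at a time. Since $R_{x,j}\setminus\{(x,j)\}\subset T_x$, submodularity gives
$$g(S_x)\le g(S_x\cup T_x)\le g(T_x)+\sum_j\delta_{x,j}\le g_1+\sum_j\delta_{x,j}. \tag{6}$$
Next build $R_{x,j}$ from the empty set, one element at a time. By submodularity, adding $(y,j)$ increases $g$ by at least $\delta_{y,j}$. Hence
$$\sum_{y\in\ell(x,j)}\delta_{y,j}\le g(R_{x,j})\le g_2 .$$
For each $j$, the average of $\delta_{x,j}$ over the grid is thus at most $g_2/k$. So some $x$ has $\sum_j\delta_{x,j}\le rg_2/k$, and (6) proves the theorem with $S=S_x$. ∎

In particular, if $g\le d$, then $g(S)\le1+2r/k$ while $d(S)=r$. As $k\to\infty$ this is best possible, since $\min(1,d)$ is always a polymatroid.

We now return to encodings. Let $e_1,e_2,\dots$ be arbitrary maps from patterns to binary strings, such as bitmaps of increasing resolution. Let $\rho_\nu\to\infty$ be arbitrary positive normalizing factors. For a finite family $\mathcal A=(A_1,\dots,A_n)$, write $I(\mathcal A)=I([n])$ and
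$$\kappa_\nu(\mathcal A)=K\big(e_\nu(A_1),\dots,e_\nu(A_n)\big)/\rho_\nu ,$$
where $K$ is Kolmogorov complexity.

**Corollary 5.** *Let $m\ge2$. For no choice of $e_\nu$ and $\rho_\nu$ are there functions $\varphi,\psi:\mathbb N\to\mathbb R$, with $\varphi(N)\to\infty$, such that all finite families of compact patterns satisfy*
$$\varphi(I(\mathcal A))\le\liminf_\nu\kappa_\nu(\mathcal A)\le\limsup_\nu\kappa_\nu(\mathcal A)\le\psi(I(\mathcal A)).$$
*The same holds with semialgebraic patterns in place of compact ones.*

*Proof.* Suppose that such functions exist, and let $C$ be the maximum of $\psi(N)$ for $N\le c+1$. Take the family of Theorem 5 with $k=r\ge2$. By the upper bound, the tuples of codes of its subfamilies have complexity $O(\rho_\nu)$. Pass to a subsequence on which $\kappa_\nu$ converges for every subfamily, and call the limit $g$.

By the Kolmogorov–Levin theorem [12], these complexities are monotone and submodular up to $O(\log\rho_\nu)$. So $g$ is a polymatroid. A subfamily with $d\le2$ has $I\le c+1$, and therefore $g_1\le g_2\le C$. Theorem 5 now gives a subfamily with $I\ge r/m$ and $\liminf_\nu\kappa_\nu\le2C$. Since $r$ is arbitrary, $\varphi$ cannot tend to infinity. ∎

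## 7 Discussion and Conclusion

How much depends on the conventions of Definition 1? The formalism of [11] has a variant with complement. Its general definitions also permit arrows into a prescribed set, which act as constraints. In either case we must require that a cross section exists, since otherwise a diagram represents every set vacuously. Even then, the distinctions studied here disappear.

**Proposition 1.** *Suppose that complements are allowed, or that arrows into the source are allowed. Then every pattern is represented by a diagram that has a cross section and whose size is bounded in terms of $m$ alone.*

*Proof.* By the proof of Theorem 1, it suffices to represent the finite set $P=\{p_0,\dots,p_{k-1}\}$ by a diagram of bounded size. Since $X\setminus P$ is open, it has $d=0$ and is represented by such a diagram. One complement then gives $P$.

For the second case, the set
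$$\{(x,\beta(j,n))\mid j,n\in\mathbb N,\ |x-p_{j\bmod k}|<2^{-n}\}\subset X\times\mathbb R$$
has $d=0$. By Theorem 1 and Lemma 3, a diagram of bounded size can impose the equation
$$(j,n,x)\in G\iff j,n\in\mathbb N,\ \ |x-p_{j\bmod k}|<2^{-n},\ \ (j,n+1,x)\in G,\ \ \exists y\,(j+1,0,y)\in G .$$
An arrow $\omega$ from $G$ to the source forces $G\ne\emptyset$. The triples $(j,n,p_{j\bmod k})$ form a nonempty solution. In any solution, $(j,n,x)\in G$ forces $x=p_{j\bmod k}$, and it forces every larger $j$ to occur as well. So every nonempty solution projects onto $P$. ∎

Our results also apply to real machines. The least number of constants with which a Blum–Shub–Smale machine can semidecide a pattern $A$ is $d(A)$ or $d(A)+1$. Indeed, the constants of such a machine generate a field defining $A$. Conversely, a transcendence basis and the number $h$ from the proof of Theorem 1 suffice to test the pieces of $A$ in turn. Theorems 2–5 therefore describe, up to this difference of one, how machine constants can be shared among several semidecidable subsets of $\mathbb R^m$. For single points, the case treated in [14, 17], the profiles are rank functions.

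**Conclusion**

In Euclidean space, structural information counts the independent real parameters of a pattern in groups of $m$, and all discrete structure costs only a constant. A closed semialgebraic set has a least field of parameters, and on such sets the measure obeys every linear inequality of entropy. A general pattern may offer a choice of parameters. That choice costs exactly a factor $m$ in Shearer's inequality, and from the plane onward it separates joint information from every polymatroid. We have not determined all the valid inequalities for four or more planar patterns.
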